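# WHEN TAMING DESTABILIZES: THE CRITICAL FRICTION OF TAMED MOMENTUM LANGEVIN SAMPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dividing a superlinear gradient by a scalar denominator is the standard way to stabilize an explicit Langevin sampler. We prove that with momentum this operation itself causes instability. For every rotation-invariant denominator with a power-law tail, and in every dimension $d\ge2$, there are strongly convex targets on which tamed SGHMC and BAOAB fail at every fixed friction as the step size decreases, even with exact gradients. If the tamed gradient grows linearly, as for RELTA and TUSLA, the chain diverges almost surely. If it grows sublinearly, as for TULA and norm clipping, invariant laws exist, but they escape to infinity as the taming is relaxed. We identify the friction needed to prevent this, up to constant factors: it is the square root of the curvature at the radius where taming begins. Above this threshold the samplers are consistent. The cause is that a tamed gradient is not conservative and can drive an attracting spiral in the tail. Stabilizing the state instead of the gradient restores consistency at every friction, using only stochastic gradients.

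## 1 INTRODUCTION

Explicit Langevin updates can diverge when $h=\nabla U$ grows faster than linearly (Roberts and Tweedie, 1996; Hutzenthaler et al., 2011). Taming replaces $h$ by $h/D$, where the scalar $D\ge1$ is large in the tail (Hutzenthaler et al., 2012; Brosse et al., 2019; Lovas et al., 2023). For overdamped samplers, Anonymous (2026) turns this into a design rule: give $D$ the correct tail scale and keep it close to one elsewhere. The RELTA denominator of Zhou and Chen (2026) does both.

The experiments of Anonymous (2026) leave a gap for momentum methods. SGHMC and BAOAB are the most accurate samplers at large steps or budgets, but they lose tail recovery. The available tamed version of SGHMC recovers, at about ten times the error. It is natural to put a minimally intrusive denominator into the kinetic dynamics,

$$dX=V\,dt,\qquad dV=-\frac{h(X)}{D(X)}\,dt-\gamma V\,dt+\sqrt{2\gamma/\beta}\,dB.$$

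The convergence results of Johnston et al. (2023) and Wang and Zhang (2026) for such schemes send the friction $\gamma$ to infinity, which removes the effect of momentum. We ask whether this is necessary, and show that it is.

The reason is geometric. Along the overdamped flow $\dot x=-h/D$, the potential decreases for any $D>0$. With momentum, the work done by $h/D$ around a loop matters. This field is a gradient only if $D$ is locally constant on the regular level sets of $U$, and a denominator computed from $x$ and $h(x)$ generally is not. We construct convex potentials for which the tamed force does positive work on each revolution of a nearly circular orbit. We then show that this orbit attracts its neighbors, so that it survives discretization and noise.

Let $\Omega^2$ be the curvature scale of $U$ at the radius where $D$ starts to grow. Our main result is the following dichotomy.

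- If $\gamma\ge C\Omega$, the tamed sampler is stable and consistent on all targets with the usual polynomial growth (Theorem 1).
- If $\gamma\le c\Omega$, there are strongly convex targets on which it diverges almost surely, or on which its invariant laws lose all their mass to infinity (Theorem 2).

Removing the taming bias requires $\Omega\to\infty$, so every fixed friction eventually falls in the second regime. Neither localization nor a higher sampling order avoids this.

## 2 RELATED WORK

**Tamed kinetic samplers.** Johnston et al. (2023) and Wang and Zhang (2026) tie the taming level to the friction. They obtain Wasserstein bounds with $\gamma$ of order $\lambda^{-1/5}$ and $\lambda^{-1/4}$, respectively, where $\lambda$ is the step size. Chen et al. (2026) observe that drift taming loses conformal symplecticity. They construct ergodic integrators by modifying the potential, which requires values of $U$. We are not aware of an earlier proof that scalar gradient taming destroys recurrence or stationary consistency of a kinetic sampler, or of a lower bound on the friction it needs.

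**Cycles and nonconservative forces.** Goujaud et al. (2023) construct cycles of the untamed heavy-ball method, and Bou-Rabee (2026) uses them to rule out acceleration of kinetic splittings. Those cycles are finite-step effects, whereas ours persist in continuous time. That position-dependent forces with nonzero curl can supply energy is classical; see Berry and Shukla (2012). Our comparison of entry and exit probabilities follows the method of Freidlin and Wentzell (2012).

**Other stabilizers.** Clipping the momentum can be interpreted as changing the kinetic energy, which preserves a dissipative Hamiltonian structure (Williamson and Stillfjord, 2024; see also Makras and Sabanis, 2026). Rejection of large trajectories (Milstein and Tretyakov, 2005) and projection (Pang et al., 2025) act on the state. Proposition 2 below is a simple variant of the last idea.

## 3 STABILIZATION AS A NONCONSERVATIVE PERTURBATION

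Let $\pi_\beta\propto e^{-\beta U}$, where $U$ grows like $\|x\|^m$ with $m>2$. Precise assumptions are in Appendix A.1.

### 3.1 MOMENTUM SCHEMES

Given a tamed gradient $F_M$, independent $\xi_n\sim\mathcal N(0,I_d)$, and $0<\gamma\lambda\le1/2$, we consider

$$\begin{aligned}V_{n+1}&=\eta V_n-\lambda b_1F_M(X_n)+\sigma\xi_{n+1},\\ X_{n+1}&=X_n+\lambda b_2V_n-\lambda^2b_3F_M(X_n)+\lambda b_4\sigma\xi_{n+1}.\end{aligned}\tag{1}$$

All results hold for each row of Table 1.

Table 1: SGHMC (Chen et al., 2014) and BAOAB (Leimkuhler and Matthews, 2013). For BAOAB, $V_n$ is the velocity before the final half kick.

| Scheme | $\eta$ | $\beta\sigma^2$ | $(b_1,b_2,b_3,b_4)$ |
|---|---|---|---|
| SGHMC, Euler | $1-\gamma\lambda$ | $2\gamma\lambda$ | $(1,1,0,0)$ |
| SGHMC, velocity first | $1-\gamma\lambda$ | $2\gamma\lambda$ | $(1,\eta,1,1)$ |
| BAOAB | $e^{-\gamma\lambda}$ | $1-\eta^2$ | $(\eta,\frac{1+\eta}2,\frac{1+\eta}2,\frac12)$ |

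### 3.2 DENOMINATORS AND THE ACTIVATION FREQUENCY

The tamed gradient at level $M\ge1$ is

$$F_M(x)=ax+\frac{h(x)-ax}{D_M(x)},\qquad D_M(x)\approx\max\Big\{1,\frac{S(x,h(x))}{M}\Big\}.\tag{2}$$

The fixed linear floor $a\ge0$ is zero for most methods. The score $S$ is any smooth rotation-invariant function that is homogeneous of degree $s\in[m-2,m-1]$ in the sense of Assumption A2. Examples are $\|x\|^s$, $\|h\|$, and $\langle x,h\rangle^{s/m}$. Define

$$q=m-1-s\in[0,1],\qquad \Omega=M^{(m-2)/(2s)}.\tag{3}$$

In the tail, $h/D_M$ grows like $M\|x\|^q$. Taming begins at radius $M^{1/s}$, where the curvature scale is $\Omega^2$. We call $\Omega$ the *activation frequency*.

### 3.3 TARGETS ON WHICH TAMING DOES WORK

Let $(r,\theta)$ be polar coordinates for $(x_1,x_2)$, and put

$$U_\varepsilon(x)=\frac{\|x\|^m}{m}+\varepsilon r^m\varphi(\psi),\qquad\psi=k\theta+\alpha\log r.\tag{4}$$

Let $b_S=\frac{d}{dt}S(e,te)|_{t=1}$ for a unit vector $e$. We treat three cases.

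**(i) Any score, any $m>2$, any $d\ge2$.** Take $\varphi=\cos$. Choose $k\in\{5,6\}$ with $s+b_S(k^2-m)\ne0$, and let $\alpha$ be the sign of this number. Such a $k$ exists because $s>0$.

**(ii) A polynomial, for $S=\|x\|^s$ or $S=\|h\|$ and any $d\ge2$.** Take $m=12$, $k=6$, $\alpha=0$, and $\varphi(\psi)=-\cos\psi-\sin2\psi$.

**(iii) A quartic polynomial, for $S=\|h\|$ and $d=2$.** Take $m=4$, $k=2$, and $\alpha,\varphi$ as in (ii). Explicitly,

$$U_\varepsilon(x)=\tfrac14\|x\|^4-\varepsilon(x_1^2-x_2^2)(x_1^2+4x_1x_2+x_2^2).$$

The Hessian of the perturbation in (4) is $O(\varepsilon r^{m-2})$, while that of $\|x\|^m/m$ is at least $\|x\|^{m-2}I_d$. Thus $U_\varepsilon+\|x\|^2/2$ is strongly convex for small $\varepsilon$. After rescaling, its tamed gradient in the tail is

$$F(x)=\frac{\nabla U_\varepsilon(x)}{S(x,\nabla U_\varepsilon(x))}.\tag{5}$$

**Proposition 1 (Positive gain).** *In each case, for small $\varepsilon>0$, the equation $\ddot x=-F(x)$ has a nearly circular planar orbit that repeats, up to rotation and dilation, whenever $\psi$ increases by $2\pi$. Its angular momentum is then multiplied by $e^\mu$ with $\mu>0$. In case (i),*

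$$\mu=\frac{\pi\,|s+b_S(k^2-m)|}{k^2-q-3}\,\varepsilon^2+O(\varepsilon^3).\tag{6}$$

*In cases (ii) and (iii), $\mu/\varepsilon^3$ tends to a positive constant.*

The proof is in Appendix A.3. Without taming, $s=b_S=0$ and the coefficient in (6) vanishes, as conservation of energy requires.

## 4 THEORY

We first show that friction of order $\Omega$ is sufficient. Write $\pi^X$ for the position marginal of a phase-space law $\pi$.

**Theorem 1 (Consistency above the critical friction).** *Suppose Assumptions A1–A3 hold, and fix $\beta>0$. There is $C>0$ such that, whenever $\gamma\ge C\Omega$, the chain (1) has an invariant law, and every invariant law $\pi$ satisfies*

$$\pi\big(\|x\|\,\|F_M(x)\|+\|v\|^2\big)\le C.\tag{7}$$

*Along any sequence of such parameters with $M\to\infty$ and $\gamma\lambda\to0$, we have $W_1(\pi^X,\pi_\beta)\to0$.*

The main theorem shows that this order cannot be lowered.

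**Theorem 2 (Failure below the critical friction).** *Let $S$ satisfy Assumption A2, and let $U_\varepsilon$ be as in one of cases (i)–(iii), with $\varepsilon>0$ sufficiently small. For each $C_0$ there is $\delta_0>0$ with the following property. Suppose $U$ satisfies A1,*

$$\limsup_{\|x\|\to\infty}\frac{\|h(x)-\nabla U_\varepsilon(x)\|}{\|x\|^{m-1}}\le\delta_0,\tag{8}$$

*and $D_M$ satisfies A3 with constant $C_0$. Then there are $c,C>0$ such that the following hold for all $\beta>0$, $M\ge C$, and $0<\gamma\le c\Omega$.*

*(a) Let $q=1$ and $\lambda\Omega\le c$. From every initial state,*

$$\|X_n\|+\|V_n\|\longrightarrow\infty\quad\text{almost surely.}$$

*In particular, there is no invariant probability law.*

*(b) Let $q<1$, $\gamma\lambda\le c$, and $a\le c\gamma^2$. Put $L=(M/\gamma^2)^{1/(1-q)}$. An invariant law exists, and every invariant law $\pi$ satisfies*

$$\pi\big(\|x\|+\|v\|/\gamma\le cL\big)\le Ce^{-c\beta\gamma^2L^2}\tag{9}$$

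*and, for every $R>0$,*

$$\pi^X(\|x\|\le R)\le C\big(R/L+\gamma\lambda+e^{-c\beta\gamma^2L^2}\big).\tag{10}$$

Condition (8) involves only the tail and tolerates perturbations of leading order. The failure therefore does not depend on the symmetry of (4).

**Corollary 1 (No fixed friction works).** *Take the strongly convex potential $U=U_\varepsilon+\|x\|^2/2$, take $a=0$, and fix any $\gamma,\beta>0$. Let $M\to\infty$ and $\lambda\Omega\to0$. If $q=1$, the chain diverges almost surely for all sufficiently large $M$. If $q<1$, the total variation distance between $\pi^X$ and $\pi_\beta$ tends to one.*

This follows from Theorem 2 because $\Omega\to\infty$ and, for $q<1$, $L\to\infty$. In the second case the sampler has invariant laws and its stabilizer vanishes on every bounded set, yet its stationary error becomes maximal.

The obstruction is not inherent to momentum. Let $\rho(x,v)=(1+\|x\|^m+\|v\|^2)^{1/m}$. Define the *state-stabilized chain* as follows. With probability $\min\{1,[\rho(X_n,V_n)-R_\lambda]_+\}$, halve both $X_n$ and $V_n$. Otherwise apply (1) with an untamed stochastic gradient $H(X_n,Z_{n+1})$ in place of $F_M(X_n)$.

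**Proposition 2 (State stabilization).** *Suppose A1 holds. Let $H$ be unbiased and continuous in $x$, with $\mathbb E\|H(x,Z)\|^m\le C(1+\|x\|)^{m(m-1)}$, and let the $Z_n$ be i.i.d. and independent of the $\xi_n$. Fix any $\gamma,\beta>0$, and let $R_\lambda\to\infty$ with $\lambda R_\lambda^{m-2}\to0$. For small $\lambda$ the state-stabilized chain has an invariant law. Any such laws satisfy $\pi_\lambda(\rho^m)\le C$ and $W_2(\pi^X_\lambda,\pi_\beta)\to0$.*

## 5 CONSEQUENCES FOR STANDARD STABILIZERS

**One target for all denominators.** For small $\varepsilon$, case (i) applies to every row of Table 2 with the single potential

$$U(x)=\tfrac14\|x\|^4+\varepsilon r^4\cos(5\theta+\log r)+\tfrac12\|x\|^2.$$

Table 2: Standard denominators inserted into (1), for $m=4$.

| Origin | Denominator | $\Omega$ | Behavior for $\gamma\le c\Omega$ |
|---|---|---|---|
| RELTA family, any $p\ge1$ | $(1+(K\lambda[\Vert x\Vert^2-s_0]_+)^p)^{1/p}$ | $(K\lambda)^{-1/2}$ | divergence |
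| TUSLA | $1+\sqrt\lambda\Vert x\Vert^2$ | $\lambda^{-1/4}$ | divergence |
| TULA | $1+\lambda\Vert h\Vert$ | $\lambda^{-1/3}$ | escape of mass |
| Norm clipping | $\max\{1,\Vert h\Vert/M\}$ | $M^{1/3}$ | escape of mass |
| tSGHMC, with $a\le c\gamma^2$ | $(1+\Vert x\Vert^6/M^2)^{1/2}$ | $M^{1/3}$ | escape of mass |

**Sampling order and localization.** The first row does not depend on $p$ or $s_0$. The target satisfies the relative-growth condition of Anonymous (2026), so for large $K$ the overdamped chain with the same denominator is stable.

**Coupling the taming level to the friction.** Wang and Zhang (2026) choose $M=\sqrt\gamma$. For quartic growth and exact gradients, Theorem 1 allows $M$ up to $c\gamma^3$. Theorem 2 shows that, for large $\gamma$, it cannot be raised to $C\gamma^3$.

**Optimization.** With $\sigma=0$, Lemmas 1 and 2 below give a deterministic trap. Thus heavy-ball descent with norm-clipped gradients can fail to converge on a strongly convex quartic polynomial in two variables. This happens from an open set of initial states and at arbitrarily small step sizes.

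## 6 DISCUSSION AND CONCLUSION

For overdamped samplers, the tail scale of a denominator controls stability and its local size controls the bias it adds. With momentum, the work done by the stabilizer also matters. For scalar denominators, the friction that absorbs this work in the worst case has order $\Omega$.

The result has limits. It identifies the threshold only up to constants, and our lower constant is small because the construction is perturbative. It does not cover coordinatewise taming or stabilizers that add a strong confining force. It also does not contradict finite-horizon convergence, since a chain started in the typical region may take very long to find the trap. A chain started inside the trap, however, fails tail recovery with high probability. Because the trap has nonzero angular momentum, recovery tests for momentum samplers should include initial states with tangential velocity.

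## A THEORY DETAILS AND PROOFS

### A.1 ASSUMPTIONS AND NOTATION

Write $W_n=(X_n,V_n)$ and let $\mathsf R$ be its transition kernel. Constants $c,C$ may change from line to line. They do not depend on $M$ or $\lambda$, and they depend on $\gamma$ only in Appendix A.7.

**Assumption A1 (target).** $U\in C^2(\mathbb R^d)$ and, for some $m>2$,

$$\|\nabla^2U(x)\|\le C(1+\|x\|^{m-2}),\qquad\langle x,h(x)\rangle\ge c\|x\|^m-C.$$

**Assumption A2 (score).** $S(x,y)$ is smooth and positive on $\{\langle x,y\rangle>0\}$. There is $s\in[m-2,m-1]$ such that

$$S(tOx,t^{m-1}Oy)=t^sS(x,y)$$

for all $t>0$ and all orthogonal $O$. We normalize $S(e,e)=1$ for unit vectors $e$.

**Assumption A3 (denominators).** The functions $D_M\ge1$ are continuous and tend to one locally uniformly as $M\to\infty$. Moreover, $|D_M-\widehat S/M|\le C_0$ for a fixed function $\widehat S$ with $\widehat S(x)/S(x,h(x))\to1$ as $\|x\|\to\infty$.

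For large $x$, A1 confines $(x/\|x\|,h(x)/\|x\|^{m-1})$ to a compact subset of the domain of $S$. Hence $D_M\asymp1+\|x\|^s/M$ outside a ball independent of $M$. Since $F_M=h/D_M+a(1-D_M^{-1})x$, outside such a ball we have

$$\begin{gathered}\langle x,F_M\rangle\ge c\|x\|\|F_M\|,\qquad\|F_M\|\ge c\min\{\|x\|,M\},\\ \|F_M\|\le C\big(a+\min\{\Omega^2,M\|x\|^{q-1}\}\big)\|x\|.\end{gathered}\tag{11}$$

Inside the ball, $F_M$ is bounded uniformly in $M$.

We use two standard facts.

**(F1)** Suppose a Feller kernel satisfies $\mathsf R\mathcal V-\mathcal V\le C-g$, where $\mathcal V\ge0$ and $g\ge0$ is continuous with compact sublevel sets. Then an invariant law exists, and every invariant law satisfies $\pi(g)\le C$. This is the Krylov–Bogoliubov argument with the comparison theorem (Meyn and Tweedie, 2009, Chapters 12 and 14).

**(F2)** Under A1, let $\mathcal L$ generate the overdamped or kinetic Langevin diffusion. A probability law that annihilates $\mathcal Lf$ for all $f\in C_c^\infty$ is the corresponding Gibbs law. Indeed, the diffusion is nonexplosive with locally Lipschitz coefficients, so the law is invariant by Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17). The invariant law is unique because, by Girsanov's theorem, the transition laws are equivalent to Lebesgue measure.

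### A.2 STABILITY ABOVE THE CRITICAL FRICTION

*Proof of Theorem 1.* Put

$$p_0=\frac{\lambda b_2}{1-\eta},\qquad p_1=p_0b_1+\lambda b_3,\qquad p_2=p_0+\lambda b_4.$$

Each $\gamma p_i$ lies between two positive absolute constants and tends to one as $\gamma\lambda\to0$. The shifted position $\widetilde X=X+p_0V$ satisfies

$$\widetilde X_{n+1}=\widetilde X_n-\lambda p_1F_M(X_n)+p_2\sigma\xi_{n+1}.\tag{12}$$

Let $\mathcal V=\|x+p_0v\|^2+\|v\|^2/\gamma^2$. On expanding the squares, the terms containing $\langle v,F_M\rangle$ are at most $C\lambda\gamma^{-2}\|v\|\|F_M\|$. Since $1-\eta^2\ge\gamma\lambda$, Young's inequality gives

$$\mathsf R\mathcal V-\mathcal V\le-2\lambda p_1\langle x,F_M\rangle+\frac\lambda\gamma\Big(\frac{C\|F_M\|^2}{\gamma^2}-c\|v\|^2+\frac{Cd}\beta\Big).\tag{13}$$

If $\gamma\ge C\Omega$, then by (11) the first term absorbs the term in $\|F_M\|^2$ outside a fixed ball. Thus

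$$\mathsf R\mathcal V-\mathcal V\le\frac\lambda\gamma\big(C-c\|x\|\|F_M\|-c\|v\|^2\big),$$

and (F1) gives existence and (7).

Now let $M\to\infty$ and $\gamma\lambda\to0$. By (7) and (11), for large $R$,

$$\pi(\|F_M\|\mathbf 1_{\|x\|>R})\le\frac CR,\qquad\pi(\|x\|\mathbf 1_{\|x\|>R})\le\frac C{\min\{R,M\}},\qquad\pi(\|F_M\|^2)\le C\gamma^2.$$

Also, $\widetilde X-X\to0$ in $L^2(\pi)$ because $\gamma\to\infty$. For $f\in C_c^\infty$, (12) gives

$$\mathbb E[f(\widetilde X_1)\mid W_0]-f(\widetilde X_0)=-\lambda p_1\langle\nabla f(\widetilde X_0),F_M\rangle+\tfrac12p_2^2\sigma^2\Delta f(\widetilde X_0)+O\Big(\frac{\lambda^2}{\gamma^2}(1+\|F_M\|^2)\Big).$$

Integrate against $\pi$ and divide by $\lambda/\gamma$. The remainder becomes $O(\gamma\lambda)$. Since $F_M\to h$ locally uniformly, the tail bounds show that every weak limit of $\pi^X$ annihilates $-\langle h,\nabla f\rangle+\beta^{-1}\Delta f$. By (F2), the limit is $\pi_\beta$. Uniform integrability of $\|x\|$ gives convergence in $W_1$. □

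### A.3 THE TAIL EQUATION AND ITS GAIN

Let $\Phi_t$ be the flow of

$$\ddot x=-F(x)-\gamma_0\dot x,\qquad\gamma_0=\mathbf 1_{\{q<1\}}.\tag{14}$$

Let $G_L$ be dilation by $L$ composed with rotation of the $(x_1,x_2)$-plane through $-\alpha(\log L)/k$. It preserves $\psi$, so

$$U_\varepsilon(G_Lx)=L^mU_\varepsilon(x),\qquad F(G_Lx)=L^{q-1}G_LF(x).\tag{15}$$

**Reduced variables.** Set $\zeta=(x_3,\dots,x_d)/r$ and

$$P_r=m\varphi+\alpha\varphi_\psi,\qquad P_\theta=k\varphi_\psi,\qquad n_\zeta=(1+\|\zeta\|^2)^{(m-2)/2}.$$

In the radial, angular, and transverse frame, $F=r^q(A,B,n_\zeta\zeta/\Sigma)$, where

$$A=\frac{n_\zeta+\varepsilon P_r}\Sigma,\qquad B=\frac{\varepsilon P_\theta}\Sigma,\qquad\Sigma=S\big((1,0,\zeta),(n_\zeta+\varepsilon P_r,\varepsilon P_\theta,n_\zeta\zeta)\big).$$

These are smooth functions of $(\psi,\zeta,\varepsilon)$, and they depend on $\zeta$ only through $\|\zeta\|$.

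Put $\kappa^2=q+3$ and $\chi=(1-q)/\kappa^2$. Where $\ell=r^2\dot\theta>0$, define

$$u=\frac{r\dot r}\ell,\qquad z=\frac{r^{q+3}}{\ell^2},\qquad\nu=\gamma_0\ell^\chi,\qquad g=\frac{\gamma_0r^2}\ell=\nu z^{2/\kappa^2}.$$

We have $\dot\ell=-r^{q+1}B-\gamma_0\ell$ and $\ddot r=\ell^2/r^3-r^qA-\gamma_0\dot r$. With primes denoting $d/d\theta$, equation (14) becomes

$$\begin{aligned}u'&=1+u^2-zA+uzB,&(\log z)'&=\kappa^2u+2zB+2g,\\ \zeta''&=-\zeta+\varepsilon zP_r\zeta/\Sigma+zB\zeta',&\psi'&=k+\alpha u,\\ (\log\ell)'&=-zB-g,&\nu'&=-\chi\nu(zB+g).\end{aligned}\tag{16}$$

Let $\omega=(u,\log z,\zeta,\zeta')$. Near $(\omega,\nu,\varepsilon)=0$, following (16) from $\psi=0$ to $\psi=2\pi$ defines a smooth return map

$$\omega^+=\Pi(\omega,\nu,\varepsilon),\qquad\nu^+=\nu e^{\chi\Lambda(\omega,\nu,\varepsilon)},$$

where $\Lambda$ is the increment of $\log\ell$. The frictionless equation corresponds to $\nu=0$.

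We have $\Pi(0,0,0)=0$ and $\Lambda(\cdot,0,0)\equiv0$. The eigenvalues of $D_\omega\Pi(0,0,0)$ are $e^{\pm2\pi i\kappa/k}$ and, if $d\ge3$, $e^{\pm2\pi i/k}$. They are nonreal in each of cases (i)–(iii). The implicit function theorem gives a unique small fixed point $\omega_*(\nu,\varepsilon)$ of $\Pi(\cdot,\nu,\varepsilon)$, depending smoothly on the parameters. By symmetry it has $\zeta=\zeta'=0$. Define

$$\Lambda_*(\nu,\varepsilon)=\Lambda(\omega_*(\nu,\varepsilon),\nu,\varepsilon),\qquad\mu=\Lambda_*(0,\varepsilon).$$

*Proof of Proposition 1.* The fixed point $\omega_*(0,\varepsilon)$ gives the orbit. It remains to compute $\mu=-\int zB\,d\theta$. In this proof, $\langle f\rangle$ denotes an average over one period.

*Case (i).* The function $\Sigma$ is even in $P_\theta$, so $\Sigma=1+\varepsilon b_SP_r+O(\varepsilon^2)$. Hence

$$A=1+\varepsilon(1-b_S)P_r+O(\varepsilon^2),\qquad B=\varepsilon P_\theta-\varepsilon^2b_SP_rP_\theta+O(\varepsilon^3).$$

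Write $u=\varepsilon u_1+O(\varepsilon^2)$ and $z=1+\varepsilon z_1+O(\varepsilon^2)$ as functions of $\psi$. Then

$$k\,\partial_\psi u_1=-z_1-(1-b_S)P_r,\qquad k\,\partial_\psi z_1=\kappa^2u_1+2P_\theta.$$

Use complex amplitudes $f=\operatorname{Re}(\hat fe^{i\psi})$. We have $\hat P_r=m+i\alpha$ and $\hat P_\theta=ik$, so

$$\hat u_1=\frac{ik\,[(1-b_S)\hat P_r+2]}{k^2-\kappa^2},\qquad\hat z_1=\frac{\kappa^2(1-b_S)\hat P_r+2k^2}{k^2-\kappa^2}.$$

Since $d\theta=d\psi/(k+\alpha u)$, $\langle P_\theta\rangle=0$, and $\langle P_\theta f\rangle=\frac k2\operatorname{Im}\hat f$,

$$\begin{aligned}\mu&=-\pi\varepsilon^2\operatorname{Im}\Big(\hat z_1-b_S\hat P_r-\frac\alpha k\hat u_1\Big)+O(\varepsilon^3)\\ &=\pi\alpha\varepsilon^2\,\frac{m+2-\kappa^2+b_S(k^2-m)}{k^2-\kappa^2}+O(\varepsilon^3).\end{aligned}$$

This is (6), because $m+2-\kappa^2=s$.

*Cases (ii) and (iii).* For $S=\|x\|^s$, put $G=\varepsilon\varphi$ and $\mathsf n=m+2$; here $b_S=0$. For $S=\|h\|$, put $G=m^{-1}\log(1+m\varepsilon\varphi)$ and $\mathsf n=2$; here $b_S=1$ and $\kappa^2=3$. In both cases,

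$$A=1+(\mathsf n-2)G-\tfrac{b_S}2G'^2+O(\varepsilon^4),\qquad B=G'-\tfrac{b_S}2G'^3+O(\varepsilon^5).$$

With $N=u/z$, system (16) gives

$$(1/z)'=-\kappa^2N-2B,\qquad N'=1/z-A-(\kappa^2-1)zN^2-zNB.$$

Thus $\Theta=1/z-1+2G$ satisfies $\Theta'=-\kappa^2N+O(\varepsilon^3)$ and

$$\Theta''+\kappa^2\Theta=\kappa^2\mathsf nG+\mathcal Q(\Theta)+O(\varepsilon^3),$$

where

$$\mathcal Q(\Theta)=(1-\kappa^{-2})\Theta'^2-G'\Theta'-\tfrac{b_S}2\kappa^2G'^2.$$

Let $\mathcal R$ be the inverse of $\partial_\theta^2+\kappa^2$ on $2\pi/k$-periodic functions, and put $\Theta_1=\kappa^2\mathsf n\mathcal RG$. Then $\Theta=\Theta_1+\mathcal R\mathcal Q(\Theta_1)+O(\varepsilon^3)$. The operator $\mathcal R$ is symmetric and commutes with $\partial_\theta$. In particular, $\langle G'(\Theta_1-2G)\rangle=0$. Expanding $z=(1+\Theta-2G)^{-1}$ gives

$$\langle zB\rangle=\langle G'(\Theta_1-2G)^2\rangle-\frac{\langle\Theta_1'\mathcal Q(\Theta_1)\rangle}{\kappa^2\mathsf n}-\frac{b_S}2\langle G'^3\rangle+O(\varepsilon^4).$$

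Put $d_j=j^2k^2-\kappa^2$ and $K_j=-\kappa^2\mathsf n/d_j$. To leading order,

$$G=-\varepsilon(\cos k\theta+\sin2k\theta),\qquad\Theta_1=-\varepsilon(K_1\cos k\theta+K_2\sin2k\theta).$$

In units of $(-\varepsilon)^3$, the required averages are

$$\langle G'(\Theta_1-2G)^2\rangle=\tfrac k2(K_1-2)(K_1-K_2),$$

$$\big(\langle\Theta_1'^3\rangle,\langle G'\Theta_1'^2\rangle,\langle G'^2\Theta_1'\rangle,\langle G'^3\rangle\big)=-\tfrac{k^3}2\big(3K_1^2K_2,\ K_1^2+2K_1K_2,\ 2K_1+K_2,\ 3\big).$$

Substitute these into $\mu=-(2\pi/k)\langle zB\rangle$, using $d_2-d_1=3k^2$ and $4d_1-d_2=-3\kappa^2$. The result is

$$\mu=2\pi k^2\varepsilon^3\left[\frac{3\kappa^2\mathsf n(\mathsf n-\kappa^2)}{2d_1^2d_2}+b_S\Big(\frac34+\frac{\kappa^2}{2d_1}+\frac{\kappa^2}{4d_2}\Big)\right]+O(\varepsilon^4).$$

For $S=\|x\|^s$, the bracket is positive because $\mathsf n-\kappa^2=s$. For $S=\|h\|$, its first term is $-9/(d_1^2d_2)\ge-9/13$ and the rest exceeds $3/4$. □

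### A.4 THE SPIRAL IS ATTRACTING

The next lemma shows that positive gain also produces contraction in the remaining directions.

**Lemma 1 (Trap).** *For small $\varepsilon>0$ there are $T>0$, $\delta\in(0,1)$, and a nonempty set $\mathcal N\subset\{r>0\}$, forward invariant under $\Phi$, with the following properties.*

*(a) If $q=1$, then $\mathcal N$ is invariant under every $G_L$, acting on both $x$ and $v$, and $\mathcal N\cap\{\|w\|=1\}$ is compact. For $w\in\mathcal N$, we have $\|\Phi_Tw\|\ge3\|w\|$, and the ball of radius $\delta\|w\|$ about $\Phi_Tw$ lies in $\mathcal N$.*

*(b) If $q<1$, then $\mathcal N$ is compact, and for $w\in\mathcal N$ the ball of radius $\delta$ about $\Phi_Tw$ lies in $\mathcal N$. There are points with $\|x\|$ arbitrarily small and $\|v\|^2\le C\|x\|$ whose orbits remain in $\{r>0\}$ and enter $\mathcal N$.*

*Proof.* All $o(\cdot)$ terms refer to $\varepsilon\downarrow0$.

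*Step 1: determinants.* The matrix $J(\nu,\varepsilon)=D_\omega\Pi(\omega_*,\nu,\varepsilon)$ is block diagonal. It has one $2\times2$ block $J_0$ for $(u,\log z)$ and $d-2$ copies of a block $J_1$ for $(\zeta_i,\zeta_i')$.

Let $\nu=0$. On the periodic orbit, $\int zB\,d\theta=-\mu$. Periodicity of $\log z$ then gives $\int u\,d\theta=2\mu/\kappa^2$. The planar vector field in $(u,\log z,\psi)$ has divergence $2u+3zB$, and the transverse linearization has trace $zB$. Liouville's formula yields

$$\det J_0(0,\varepsilon)=e^{-(3-4/\kappa^2)\mu}\le e^{-\mu},\qquad\det J_1(0,\varepsilon)=e^{-\mu}.$$

Next let $\varepsilon=0$. Then $\zeta''=-\zeta$, so $\det J_1=1$. Since $\nu'=O(\nu^2)$, freezing $\nu$ changes the return map and its $\omega$-derivatives by $O(\nu^2)$. The frozen planar system has an equilibrium with $u=-2\nu/\kappa^2+O(\nu^2)$ and $\log z=O(\nu^2)$. Its divergence there is

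$$2u+\frac{4\nu}{\kappa^2}z^{2/\kappa^2}=O(\nu^2).$$

Hence $\log\det J_0(\nu,0)=O(\nu^2)$ and $\Lambda_*(\nu,0)=-2\pi\nu/k+O(\nu^2)$.

By smoothness, the two computations combine to give

$$\log\det J_i\le-\mu+O(\nu(\nu+\varepsilon)),\qquad\Lambda_*=\mu-\frac{2\pi\nu}k+O(\nu(\nu+\varepsilon)).\tag{17}$$

A real $2\times2$ matrix with nonreal eigenvalues is $\sqrt{\det}$ times an isometry of a Euclidean norm, and this norm can be chosen smoothly in the matrix. Put $\bar\nu=k\mu/\pi$. We obtain norms $|\cdot|_\nu$, smooth in $(\nu,\varepsilon)$ near zero, in which $J$ has operator norm at most $1-\mu/3$ for $0\le\nu\le\bar\nu$.

*Step 2: an invariant tube.* The parameter $\nu$ moves between returns, so we correct the center of the tube by

$$c_*(\nu)=\chi\nu\Lambda_*\,(J-I)^{-1}\partial_\nu\omega_*.$$

For $0\le\nu\le2\bar\nu$, we have $c_*=O(\mu^2)$ and $\partial_\nu c_*=O(\mu)$. Put $e=\omega-\omega_*(\nu,\varepsilon)-c_*(\nu)$, and suppose $|e|_\nu\le\mu^{3/2}$ and $0\le\nu\le\bar\nu$.

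Since $\Lambda(\cdot,0,0)\equiv0$, we have $D_\omega\Lambda=o(1)$. Therefore

$$\Lambda=\Lambda_*+o(\mu^{3/2}),\qquad\nu^+-\nu=\chi\nu\Lambda_*+o(\mu^{5/2}).$$

Taylor expansion and the definition of $c_*$ give

$$\omega^+=\omega_*+J(e+c_*)+O(\mu^3),\qquad\omega_*(\nu^+,\varepsilon)+c_*(\nu^+)=\omega_*+Jc_*+o(\mu^{5/2}).$$

Thus $e^+=Je+o(\mu^{5/2})$. Passing from $|\cdot|_\nu$ to $|\cdot|_{\nu^+}$ costs a factor $1+O(\mu^2)$, so

$$|e^+|_{\nu^+}\le(1-\mu/4)\mu^{3/2}.\tag{18}$$

By (17), within this tube $\Lambda\ge\mu/3$ when $\nu\le\bar\nu/4$, and $\Lambda\le-\mu/3$ when $\nu\ge3\bar\nu/4$. Throughout the tube, $\Lambda=O(\mu)$.

*Step 3: return to phase space.* In the section $\{\psi\in2\pi\mathbb Z\}$, define

$$K=\begin{cases}\{|e|_0\le\mu^{3/2},\ \ell>0\},&q=1,\\ \{|e|_\nu\le\mu^{3/2},\ \bar\nu/8\le\nu\le\bar\nu\},&q<1.\end{cases}$$

By Step 2, the return map sends $K$ into its relative interior. The flow is transverse to the section. Return times are bounded: $K$ is compact if $q<1$, and $dt=\sqrt z\,d\theta$ if $q=1$. Put $\mathcal N=\bigcup_{t\ge0}\Phi_tK$. If $T$ exceeds every return time, then

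$$\Phi_T\mathcal N\subset\bigcup_{t>0}\Phi_t(\operatorname{int}K)\subset\operatorname{int}\mathcal N.$$

If $q<1$, the set $\mathcal N$ is compact, which gives $\delta$. A point of the tube with $0<\nu<\bar\nu/8$ enters $K$ after finitely many returns, because $\nu$ grows by a factor between $e^{\chi\mu/3}$ and $1+O(\mu)$. As $\nu\to0$, these points have $\|x\|\to0$ and $\|v\|^2\asymp\|x\|^{1+q}$. This proves (b).

If $q=1$, the flow commutes with every $G_L$ by (15), and $\mathcal N$ is compact modulo these similarities. On $\mathcal N$ we have $\|w\|^2\asymp\ell$, and $\ell$ grows by a factor of at least $e^{\mu/3}$ per return. Taking $T$ large and using compactness proves (a). □

### A.5 FROM THE FLOW TO THE CHAIN

**Lemma 2 (Tracking).** *Let $\delta>0$, and let $\mathcal C$ be a compact set whose orbits under $\Phi$ stay in $\{r>0\}$ up to time $T$. There are $\delta',c,C>0$ and a compact set $\mathcal K\subset\{r>0\}$ of positions with the following property. Run (1) with step $\hat\lambda$, friction $\hat\gamma\le1$, inverse temperature $\hat\beta$, and drift $\hat F$. If $w\in\mathcal C$ and*

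$$\max\Big\{\hat\lambda,\ |\hat\gamma-\gamma_0|,\ \sup_{\mathcal K}\|\hat F-F\|,\ \|W_0-w\|,\ |n\hat\lambda-T|\Big\}\le\delta',$$

*then $\mathbb P(\|W_n-\Phi_Tw\|\ge\delta)\le Ce^{-c\hat\beta}$.*

*Proof.* Choose a compact neighborhood of the orbits on which the vector field of (14) is Lipschitz. Inside it, each step of (1) equals an Euler step for (14), plus an error $O(\hat\lambda\delta')$, plus the noise $(\hat\lambda b_4\sigma\xi,\sigma\xi)$. The partial sums of the noise have variance at most $C/\hat\beta$. By the Gaussian maximal inequality, they stay below any fixed level except with probability $Ce^{-c\hat\beta}$. Take this level and $\delta'$ small. The discrete Gronwall inequality, applied up to the first exit from the neighborhood, shows that no exit occurs and that the final error is below $\delta$. □

**Rescaling.** Given $L\ge1$, put $\varpi^2=ML^{q-1}$ and write $X=G_L\hat X$, $V=\varpi G_L\hat V$. Then $(\hat X,\hat V)$ follows the same row of Table 1, with

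$$\hat\lambda=\varpi\lambda,\qquad\hat\gamma=\gamma/\varpi,\qquad\hat\beta=\beta\varpi^2L^2,\qquad\hat F(x)=\varpi^{-2}G_L^{-1}F_M(G_Lx).$$

On a compact set $\mathcal K\not\ni0$, A3 and (8) give

$$D_M(G_Lx)=\frac{L^s}M\Big[S(x,\nabla U_\varepsilon(x))+O(\delta_0+M/L^s)+o(1)\Big]$$

as $L\to\infty$, uniformly in $M$. Together with (15), this yields

$$\sup_{\mathcal K}\|\hat F-F\|\le C_{\mathcal K}\big(\delta_0+M/L^s+a/\varpi^2\big)+o(1)\tag{19}$$

whenever the right side is small. The constant $C_{\mathcal K}$ depends only on $\mathcal K$, $S$, $U_\varepsilon$, and $C_0$.

### A.6 FAILURE BELOW THE CRITICAL FRICTION

*Proof of Theorem 2(a).* Here $\varpi=\Omega$ for every $L$. Apply Lemma 2 to $\mathcal C=\mathcal N\cap\{\|w\|=1\}$, with $T$ and $\delta$ from Lemma 1. By (19), its hypotheses hold when $\delta_0$, $\lambda\Omega$, $\gamma/\Omega$, and $a/M$ are small and $L$ is large.

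Suppose $(X,V/\Omega)\in\mathcal N$ has norm $L$. After $\lceil T/(\lambda\Omega)\rceil$ steps it is again in $\mathcal N$ and has norm at least $2L$, except with probability $Ce^{-c\beta ML^2}$. Choose $L_0$ so large that this applies to all $L\ge L_0$ and

$$\sum_{i\ge0}Ce^{-c\beta M4^iL_0^2}\le\tfrac12.$$

Let $E=\{\|W_n\|\to\infty\}$. The proof of Lemma 2 also controls the intermediate steps of each block. Hence $\mathbb P_w(E)\ge1/2$ on the nonempty open set

$$\mathcal U=\{(x,v):(x,v/\Omega)\in\operatorname{int}\mathcal N,\ \|(x,v/\Omega)\|>L_0\}.$$

We next show that every state can be reached in two steps. The noises can be chosen to give any $V_1$ and $V_2$. In every row of Table 1, $b_2+b_4(1-\eta)=1$. Therefore, for some $x_*$ depending only on $W_0$,

$$X_2=x_*+\lambda b_4V_2+\lambda V_1-\lambda^2(b_3-b_1b_4)F_M(x_*+\lambda b_4V_1).$$

We have $\|F_M(x)\|\le C\Omega^2(1+\|x\|)$, and $\lambda\Omega$ is small. Brouwer's theorem on a large ball gives a solution $V_1$ for any prescribed $(X_2,V_2)$.

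By continuity, $\mathsf R^2(w,\mathcal U)$ is positive and lower semicontinuous in $w$. Thus $f(w)=\mathbb P_w(E)$ is bounded away from zero on compact sets. Lévy's zero–one law gives $f(W_n)\to\mathbf 1_E$ almost surely. On $E^c$ the chain visits some compact set infinitely often, which prevents $f(W_n)\to0$. Hence $\mathbb P(E^c)=0$. □

*Proof of Theorem 2(b).* Since $q<1$ and $a\le c\gamma^2$, (11) shows that the first term in (13) absorbs the term in $\|F_M\|^2$ outside a ball depending on $M$ and $\gamma$. By (F1), an invariant law exists.

Rescale with $L=(M/\gamma^2)^{1/(1-q)}$. Then

$$\varpi=\gamma,\quad\hat\gamma=1,\quad\hat\lambda=\gamma\lambda,\quad\hat\beta=\beta\gamma^2L^2,\quad M/L^s=(\gamma/\Omega)^{2s/(1-q)}.$$

In particular, $L\ge M^{1/s}$. By (19), the constants in the theorem can be chosen so that any fixed finite number of applications of Lemma 2 is valid. We work in rescaled variables and may assume $\hat\beta$ is large, since otherwise (9) and (10) hold after increasing $C$.

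Assumption A3 implies $D_M\ge\widehat S/((1+C_0)M)$. For large $M$ this gives the global bound

$$\|\hat F(x)\|\le C_*(1+\|x\|),\tag{20}$$

where $C_*$ depends only on $S$, $U_\varepsilon$, and $C_0$.

*Step 1: leaving the trap.* Let $n_T=\lceil T/\hat\lambda\rceil$. Lemmas 1 and 2 give $c_1>0$ such that

$$\mathbb P_w(W_{n_T}\notin\mathcal N)\le Ce^{-c_1\hat\beta},\qquad w\in\mathcal N.\tag{21}$$

*Step 2: entering the trap.* Choose a small point $\bar w=(\bar x,\bar v)$ from Lemma 1(b), and put $t=\|\bar x\|^{1/2}$. Let $y$ be the cubic path on $[0,t]$ for which $(y,\dot y)$ runs from $(0,0)$ to $\bar w$. Since $\|\bar v\|\le Ct$, we have $\|y\|\le Ct^2$, $\|\dot y\|\le Ct$, and $\|\ddot y\|\le C$.

Define a law $\mathbb Q$ by shifting the conditional mean of $\sigma\xi_{n+1}$, for $n<\lfloor t/\hat\lambda\rfloor$, to

$$\hat\lambda\Big(b_1\hat F(X_n)\mathbf 1_{\|X_n\|\le1}+\dot y(n\hat\lambda)+\ddot y(n\hat\lambda)\Big).$$

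By (20), each shift is $O(\hat\lambda)$, while $\sigma^2\ge\hat\lambda/\hat\beta$. Hence

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C_1t\hat\beta,$$

with $C_1$ independent of $\bar w$. Fix $\bar w$ so small that $2C_1t\le c_1/2$ and $\|y\|\le1/2$. Then fix an integer $j$ with $\Phi_{jT-t}\bar w\in\operatorname{int}\mathcal N$. These choices depend only on $S$, $U_\varepsilon$, and $C_0$, so $\delta_0$ may be chosen after them.

Under $\mathbb Q$, during the shifted steps and while the state is bounded with $\|X_n\|\le1$, the chain is a noisy Euler scheme for

$$\ddot x=-\dot x+\dot y+\ddot y,$$

with error $O(\hat\lambda^2)$ per step. The solution from the origin is $y$. Apply the argument of Lemma 2 to these steps, and Lemma 2 itself to the later ones. We obtain $c_2>0$ such that $\mathbb Q_w(W_{jn_T}\in\mathcal N)\ge1/2$ for $\|w\|\le c_2$. Decrease $c_2$ so that this ball misses $\mathcal N$.

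For any event $E$, we have $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Therefore

$$\mathbb P_w(W_{jn_T}\in\mathcal N)\ge\tfrac14e^{-c_1\hat\beta/2},\qquad\|w\|\le c_2.\tag{22}$$

*Step 3: balance.* Start the rescaled chain from an invariant law $\hat\pi$. Stationarity gives

$$\mathbb P(W_0\notin\mathcal N,\ W_{jn_T}\in\mathcal N)=\mathbb P(W_0\in\mathcal N,\ W_{jn_T}\notin\mathcal N).$$

By (22), the left side is at least $\frac14e^{-c_1\hat\beta/2}\hat\pi(\|w\|\le c_2)$. By (21), the right side is at most $jCe^{-c_1\hat\beta}$. This proves (9).

*Step 4: the position marginal.* Let $\tau=R/L$. We may assume $\tau\le c_2/2$. It remains to bound the mass of

$$\mathcal A=\{\|x\|\le\tau,\ \|v\|\ge c_2/2\}.$$

Start in $\mathcal A$ with velocity $v_0$. Fix a small time $t_0$, independent of the starting point, and put $n_0=\lfloor t_0/\hat\lambda\rfloor$. Except with probability $Ce^{-c\hat\beta}$, the partial sums of the noise stay below a small multiple of $c_2$ for $n_0$ steps. On that event, (20) and Gronwall's inequality give $\|V_n-v_0\|\le\|v_0\|/4$. Each position increment then has component at least $\hat\lambda\|v_0\|/4$ along $v_0$. So at most $1+C\tau/\hat\lambda$ of these steps lie in $\{\|x\|\le\tau\}$.

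Apply the strong Markov property at the first visit to $\mathcal A$ in a stationary window of $n_0$ steps. This gives

$$n_0\hat\pi(\mathcal A)\le1+C\tau/\hat\lambda+Cn_0e^{-c\hat\beta}.$$

Dividing by $n_0$ and adding the bound from Step 3 proves (10). □

### A.7 STATE STABILIZATION

*Proof of Proposition 2.* Let

$$\mathcal E=1+U-\min U+\tfrac14\big(\|v\|^2+\|v+\gamma x\|^2\big).$$

By A1, $\mathcal E\asymp\rho^m$. The kinetic generator $\mathcal L$ satisfies

$$\mathcal L\mathcal E=-\tfrac\gamma2\big(\langle x,h\rangle+\|v\|^2\big)+\gamma d/\beta\le C-c\rho^m.$$

An untamed step is taken only if $\rho\le R_\lambda+1$, where $\lambda\rho^{m-2}=o(1)$. Its increments satisfy

$$\|\Delta X\|_{L^m}\le C\lambda\rho^{m/2}\le C\rho,\qquad\mathbb E(\Delta X,\Delta V)=\lambda(v,-h-\gamma v)+O(\lambda^2\rho^{m-1}).$$

Their second moments are $O(\lambda^2\rho^{2m-2})$, apart from the velocity covariance $2\gamma\lambda\beta^{-1}I_d$. Taylor expansion, using the Hessian bound in A1, therefore gives

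$$\mathbb E f(W_1)-f=\lambda\mathcal Lf+O(\lambda^2\rho^{2m-2})=\lambda\mathcal Lf+o(\lambda)\rho^m\tag{23}$$

for an untamed step, both for $f=\mathcal E$ and for $f\in C_c^\infty$.

For a halving step,

$$U(x)-U(x/2)=\int_{1/2}^1\langle x,h(tx)\rangle\,dt\ge c\|x\|^m-C,$$

and the quadratic part of $\mathcal E$ loses three quarters of its value. Thus halving reduces $\mathcal E$ by at least $c\rho^m$ when $\rho\ge R_\lambda$. Writing $p_\lambda$ for the halving probability, we obtain

$$\mathsf R\mathcal E-\mathcal E\le C\lambda-c(\lambda+p_\lambda)\rho^m.$$

The kernel is Feller. By (F1), invariant laws exist, $\pi_\lambda(\rho^m)\le C$, and $\pi_\lambda(p_\lambda)\le C\lambda R_\lambda^{-m}=o(\lambda)$.

For $f\in C_c^\infty$, invariance and (23) now give $\pi_\lambda(\mathcal Lf)\to0$. By tightness and (F2), $\pi_\lambda$ converges weakly to the Gibbs law. The uniform position moment of order $m>2$ upgrades the convergence of $\pi_\lambda^X$ to $W_2$. □
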